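\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pro{\mathbb{P}}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\TV{TV}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CD}{\stackrel{d}{\longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\title{Finite-Sample Validity of a Two-Point Dependent Wild Bootstrap under Sign Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives finite-sample coverage guarantees for a dependent wild bootstrap (DWB) with two-point multipliers.
The bootstrap solves the reweighted estimating equation, which amounts to re-estimating on a random half of the sample.
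We assume that the law of the data is invariant under one joint sign reversal and that the estimation error changes sign with it, as for least squares with strictly exogenous regressors and symmetric errors.
For $m$-dependent errors, and multipliers built from two Gaussian copula sign processes with a buffer of length $m$, the range of $B$ bootstrap estimates covers the parameter with at least its nominal probability $(B-1)/(B+1)$.
This holds for every sample size, bandwidth and design, with no condition on moments, stationarity or the long-run variance.
It extends to any known dependency graph and, with an explicit remainder, to $\beta$-mixing errors.
Other percentile intervals lose at most a factor two.
For Markov Rademacher multipliers with bandwidth $b$, which use no knowledge of $m$, the same bounds hold up to $O(m/b)$, and both this order and the factor two are sharp.
Stationary ergodic multipliers with any normalized law other than Rademacher's admit no constant-factor guarantee of this kind.
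For asymptotically linear estimators with stationary mixing scores, the intervals are asymptotically exact under conditions that allow either skewness or symmetric tails with infinite variance.
\end{abstract}

\section{Introduction}

The Rademacher wild bootstrap has a property that first-order theory does not reveal.
If regression errors are independent and symmetric, and the null hypothesis fixes every coefficient, the bootstrap test is exact in finite samples (Davidson and Flachaire, 2008).
Neither moments nor a balanced design are required.
The property is fragile, however.
With nuisance coefficients, common wild bootstrap tests can have size one even under independent Gaussian errors (P\"otscher and Preinerstorfer, 2023).
With serial dependence, the argument behind it breaks down, because changing some of the signs changes the law of the errors.

The dependent wild bootstrap (DWB) of Shao (2010) is therefore justified asymptotically.
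Nishi and Yamagata (2026) show that it can be run with any two-point multiplier law, by thresholding a latent Gaussian process.
They prove first-order validity under stationarity, mixing, moment conditions and a positive definite long-run covariance.
Their theorems treat all two-point laws alike, whereas their simulations favor Rademacher's.
This raises the question of whether the finite-sample property of Rademacher multipliers can be recovered when serial dependence and nuisance parameters are both present.

We show that it can, as an inequality.
Instead of linearizing the estimating equation, we solve it with weights $1+\xi_t$.
When $\xi_t=\pm1$, this gives the estimator $\hat\theta_A$ computed from the dates $A=\{t:\xi_t=1\}$.
Suppose that the error vector has the same law as its negative, and that $\hat\theta_A-\theta_0$ changes sign with the errors.
For $B$ independent draws $A_1,\ldots,A_B$ from either of two multiplier schemes with bandwidth $b$, we prove
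\begin{equation}
\Pro\Big(\min_{j\le B}\hat\theta_{A_j}\le\theta_0\le\max_{j\le B}\hat\theta_{A_j}\Big)\ \ge\ \frac{B-1}{B+1}-2\varepsilon .
\label{eq:intro}
\end{equation}
The first scheme multiplies two copies of the Gaussian copula signs of Nishi and Yamagata, after placing a buffer of length $m$ at each sign change.
It has $\varepsilon=T\beta(m)/b$, where $T$ is the sample size and $\beta$ is the absolute regularity coefficient of the errors.
For $m$-dependent errors $\varepsilon=0$, and the range of 39 bootstrap estimates is a 95\% confidence interval.
The second scheme is a two-state Markov chain with no buffer.
It has $\varepsilon=\min_m\{2m+T\beta(m)\}/b$, and so adapts to the range of dependence.

Nothing else is assumed in \eqref{eq:intro}.
The errors may be nonstationary, have no mean, or be overdifferenced, and the design may contain trends, dummies and many nuisance regressors.
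Intervals based on interior order statistics obey the same bound on noncoverage up to a factor two.
For the Markov scheme, this factor and the order $m/b$ cannot be improved.
We also show that the guarantee singles out the Rademacher law: under any other normalized marginal law, the ratio of actual to nominal noncoverage is unbounded.
Finally, in regular stationary problems the intervals are asymptotically exact, and symmetry is then unnecessary if a central limit theorem holds.

The difficulty lies at the dates where the multiplier changes sign.
Asymptotic proofs show that the observations near these dates are negligible, which is false under our assumptions.
We do not bound their contribution at all.
We construct copies of the data whose signs are reversed on long stretches, and fill the gaps between stretches from the unknown conditional law.
The filled-in values are never computed, and the estimators being compared do not use them.

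The closest earlier result is the typical value theorem of Hartigan (1969), which gives exact subsample intervals for the center of independent symmetric observations.
Campi and Weyer (2005) use related ideas to obtain joint confidence regions in parametric dynamic systems with independent symmetric innovations.
Guan (2024) tests one regression coefficient at twice the nominal level for any design, assuming exchangeable errors.
For dependent data, one can estimate the parameter separately in a few blocks and combine the estimates (Ibragimov and M\"uller, 2010; Canay, Romano and Shaikh, 2017; Kuchibhotla, Balakrishnan and Wasserman, 2024).
With gaps between the blocks, the last two methods are also valid in finite samples for symmetric $m$-dependent errors.
They require identification within each block, which fails for a before-and-after dummy, for example.
P\"otscher and Preinerstorfer (2018) control size in Gaussian and elliptical models by maximizing over a specified family of covariance matrices.
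We know of no earlier guarantee like \eqref{eq:intro} for a time series bootstrap.

Several devices in the proofs are borrowed.
Counting pairwise comparisons is the method of Barber et al.\ (2021) for the jackknife+, also used by Guan (2024).
Generating copies from a common parent goes back to Besag and Clifford (1989); see also Ramdas et al.\ (2023).
The step from convex ordering to a factor two is due to R\"uschendorf (1982) and Meng (1994).
Total variation remainders after deleting a gap appear in Barber and Pananjady (2025) for conformal prediction.

Two restrictions should be kept in view.
Some condition such as symmetry is unavoidable (Bahadur and Savage, 1956), but ours generally excludes lagged dependent variables and nonlinear GMM estimators.
Also, for a single unbuffered Gaussian copula sign process, the choice made by Nishi and Yamagata, we prove only the asymptotic result.

Section~\ref{sec:setup} states the assumptions and gives examples.
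Sections~\ref{sec:mult} and~\ref{sec:boot} define the multipliers and the intervals.
Sections~\ref{sec:finite} and~\ref{sec:asy} contain the finite-sample and asymptotic results.
All proofs are in the Appendix.

\section{Setup and Finite-Sample Framework}\label{sec:setup}

Let $W=(W_1,\ldots,W_T)$ have coordinates in Borel spaces, each equipped with a measurable involution written $w\mapsto-w$.
Typically $W_t$ is a regression error, and the regressors are held fixed by conditioning.
For $e\in\{-1,1\}$, $e\cdot w$ denotes $-w$ or $w$.
We call $(h_A)_{A\subset\{1,\ldots,T\}}$ an \emph{odd family} if each $h_A$ is a measurable real function of $(W_t)_{t\in A}$ alone and $h_A(-W)=-h_A(W)$.
In particular, $h_\emptyset=0$.

Let $\theta_0$ be a scalar parameter, and let $\hat\theta_A$ be an estimator computed from the observations in $A$.
It may be undefined, for instance when those observations do not identify $\theta_0$.

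\begin{ass}\label{ass:odd}
The errors $\hat\theta_A-\theta_0$, set to zero where $\hat\theta_A$ is undefined, form an odd family.
\end{ass}

\begin{ass}\label{ass:sym}
$W$ and $-W=(-W_1,\ldots,-W_T)$ have the same law.
\end{ass}

Assumption~\ref{ass:sym} involves only the reversal of all signs at once, so it does not restrict serial correlation.
It holds for every centered Gaussian vector, and for ARMA and standard GARCH processes with independent symmetric innovations.
It is preserved when each $W_t$ is multiplied by an arbitrary constant.

\subsection{Measures of dependence}

A graph on $\{1,\ldots,T\}$ is a \emph{dependency graph} for $W$ if $(W_t)_{t\in C}$ and $(W_t)_{t\in D}$ are independent whenever $C$ and $D$ are disjoint and not joined by an edge.
Write $\TV$ for the total variation distance between laws, defined as a supremum over events.
For time series, set
\[
\beta(m)=\sup_t\TV\Big\{\mathcal L\big((W_s)_{s\le t},(W_s)_{s>t+m}\big),\ \mathcal L\big((W_s)_{s\le t}\big)\otimes\mathcal L\big((W_s)_{s>t+m}\big)\Big\},\qquad m\ge0 .
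\]
With this indexing, $m$-dependence means $\beta(m)=0$.

\subsection{Examples}

\paragraph{Linear regression.}
Let $y_t=x_t'\gamma_0+u_t$ and $\theta_0=c'\gamma_0$.
Condition on all regressors and take $W_t=u_t$.
Assumption~\ref{ass:odd} holds for any estimator that, on each subsample, satisfies $\hat\gamma(X\gamma+y)=\gamma+\hat\gamma(y)$ and $\hat\gamma(-y)=-\hat\gamma(y)$.
Examples are ordinary least squares (OLS), feasible generalized least squares with weights that are even functions of the residuals, and least absolute deviations or Huber estimation with equivariant tie-breaking.
Panel regressions with fixed effects are included, with $t$ indexing unit--period pairs.

\paragraph{A symmetric regressor.}
Let $y_t=\theta_0d_t+z_t'\gamma_0+u_t$, where $z_t$ contains an intercept.
Suppose that, given all $(z_t,u_t)$, the vector $(d_t)$ is symmetric about a constant $\mu$, as under a balanced random assignment.
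The OLS error is an odd function of $W_t=d_t-\mu$.
Our conditions then concern $(d_t)$ only, and the errors may be skewed or integrated.

\paragraph{Estimating equations under a simple null.}
For a scalar moment function, take $W_t=g_t(\theta_0)$ and $h_A=\sum_{t\in A}W_t$.
This odd family can be used to test $\theta_0$ even when $g_t$ is nonlinear or nonsmooth in $\theta$.

\section{Constructing the Two-Point Multipliers}\label{sec:mult}

We describe multipliers $\xi_t\in\{-1,1\}$ by the random set $A=\{t:\xi_t=1\}$, drawn independently of the data.
The bandwidth $b\ge1$ is nonrandom.

\subsection{Buffered copula multipliers}

Fix a graph on $\{1,\ldots,T\}$ and a centered Gaussian vector $Z$ with unit variances.
Set $\eta_t=0$ if some neighbor $s>t$ has $\sgn Z_s\ne\sgn Z_t$, and set $\eta_t=\sgn Z_t$ otherwise.
Neighbors then never carry opposite nonzero signs.
With $\eta'$ an independent copy of $\eta$, define
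\begin{equation}
A=\{t:\eta_t\eta_t'=-1\}.
\label{eq:product}
\end{equation}

The \emph{time series version with buffer $m$} joins $s$ and $t$ when $0<|s-t|\le m$.
It uses the latent correlation $\exp\{-(h/b)^2\}$ of Nishi and Yamagata (2026).
Since $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$,
\begin{equation}
\Pro(\sgn Z_t\ne\sgn Z_{t+1})=\frac{\arccos(e^{-1/b^2})}{\pi}\le\frac{\sqrt2}{\pi b}\le\frac1{2b}.
\label{eq:switch}
\end{equation}
Hence $\Pro(t\in A)=\frac12\Pro(\eta_t\ne0)^2$ lies between $\frac12-m/(2b)$ and $\frac12$.
The multiplier is nearly Rademacher when $m/b$ is small.
The buffers move from draw to draw, so no observation is permanently discarded.

\subsection{Markov Rademacher multipliers}

Let $\xi_1$ be uniform on $\{-1,1\}$.
At each later date, let the sign change independently with probability
\[
\lambda=\frac1{2b+1}.
\]
The marginal law is exactly Rademacher, and $\E\xi_t\xi_{t+h}=\varrho^{|h|}$ with $\varrho=1-2\lambda\le e^{-1/b}$.
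Serially dependent Rademacher multipliers are also used by Hounyo and Lin (2026) for multiway clustering.

\section{Dependent Wild Bootstrap with Re-estimation}\label{sec:boot}

Given an estimating equation $\sum_tg_t(\gamma)=0$, the bootstrap estimator solves
\begin{equation}
\sum_{t=1}^T(1+\xi_t)g_t(\gamma)=0 .
\label{eq:weighted}
\end{equation}
This is the weighted bootstrap of Chatterjee and Bose (2005) with dependent weights.
Its linearization about the full-sample estimator is the score bootstrap of Nishi and Yamagata (2026).
For $\xi_t=\pm1$ it yields $\hat\theta_A$, and so is a dependent form of half-sampling (Wu, 1990).

Draw $A_1,\ldots,A_B$ independently, and let $1\le k\le(B+1)/2$.
Let $L$ be the $k$th smallest of the $\hat\theta_{A_j}$, counting undefined values as $-\infty$.
Let $U$ be the $k$th largest, counting undefined values as $+\infty$.
The percentile interval
\[
I_{k,B}=[L,U]
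\]
has nominal noncoverage $k/(B+1)$ in each tail.
It is the whole line if $k$ or more draws are undefined.

For an odd family, the one-sided bootstrap $p$-value is
\[
p=p(W)=\Pro^*\{h_A(W)\le0\},
\]
where $\Pro^*$ integrates over $A$.
For $h_A=\sum_{t\in A}W_t$ and Markov multipliers, $A$ and its complement have the same law, so $p=\Pro^*(\sum_t\xi_tW_t\ge\sum_tW_t)$.
This is the usual null-imposed wild bootstrap $p$-value with a fixed studentizer.

\begin{rem}\normalfont
Re-estimation matters.
Regress on an intercept and a dummy for date 1, and let $\theta_0$ be the coefficient of the dummy.
The OLS residuals do not depend on $u_1$, whereas $\hat\theta-\theta_0$ equals $u_1$ minus the mean of the other errors.
Let $u_1\sim N(0,\tau^2)$ be independent of those errors.
Any bounded interval placed around $\hat\theta$ using only the residuals and multipliers then has coverage tending to zero as $\tau\to\infty$.
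\end{rem}

\section{Finite-Sample Results}\label{sec:finite}

We call the law of $A$ \emph{$\varepsilon$-valid} for $W$ if, for every odd family,
\begin{equation}
\E(c-p)_+\le\frac{c^2}2+c\varepsilon,\qquad0\le c\le1 .
\label{eq:valid}
\end{equation}
A uniform $p$-value gives equality with $\varepsilon=0$.
The next proposition translates \eqref{eq:valid} into statements about size and coverage.

\begin{prop}\label{prop:cover}
Suppose that the law of $A$ is $\varepsilon$-valid.
Then $\Pro(p\le\alpha)\le2\alpha+2\varepsilon$ for every odd family and every $\alpha>0$.
Under Assumption~\ref{ass:odd},
\[
\max\{\Pro(\theta_0<L),\ \Pro(\theta_0>U)\}\le\Big(2-\frac1k\Big)\Big(\frac k{B+1}+\varepsilon\Big).
\]
In particular, $k=1$ gives \eqref{eq:intro}.
\end{prop}

\subsection{Validity of the buffered multipliers}

For $e\in\{-1,0,1\}^T$, define
\[
\Delta(e)=\TV\big\{\mathcal L\big((e_t\cdot W_t)_{t:e_t\ne0}\big),\ \mathcal L\big((W_t)_{t:e_t\ne0}\big)\big\}.
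\]
This measures the effect of the sign changes after the dates with $e_t=0$ have been removed.
The first theorem places no restriction on the law of $W$.

\begin{thm}\label{thm:product}
Let $\eta$ and $\eta'$ be independent and identically distributed in $\{-1,0,1\}^T$, and define $A$ by \eqref{eq:product}.
Then the law of $A$ is $\varepsilon$-valid with $\varepsilon=\E\Delta(\eta)$.
\end{thm}

\begin{cor}\label{cor:buffer}
Suppose that Assumption~\ref{ass:sym} holds.
\begin{itemize}
\item[(i)] Buffered copula multipliers built on any dependency graph for $W$ are $0$-valid, whatever the latent correlation matrix.
\item[(ii)] The time series version with buffer $m$ is $\varepsilon$-valid with $\varepsilon=T\beta(m)/b$.
\end{itemize}
\end{cor}

Part (i) applies to spatial, panel and network data as well as to time series.
There the latent correlation affects the length of the interval but not the guarantee.

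\subsection{Validity without a buffer}

The buffer must be chosen with the range of dependence in mind.
The next theorem removes this choice.
Here $m$ appears only in the bound.

\begin{thm}\label{thm:markov}
Under Assumption~\ref{ass:sym}, Markov Rademacher multipliers are $\varepsilon$-valid with
\[
\varepsilon=\min_{m\ge0}\frac{2m+T\beta(m)}b .
\]
In particular, $\varepsilon\le2m/b$ for every symmetric $m$-dependent vector, whatever its length.
\end{thm}

Theorem~\ref{thm:product} does not give this result.
Two independent buffered sign processes disagree less than half of the time, whereas a Rademacher set contains each date with probability exactly one half.
The proof uses about $b/m$ sign processes that are constrained to sum to zero.
Any two of them disagree slightly more than half of the time, and the excess leaves room for the buffers.

\subsection{Sharpness and the role of the Rademacher law}

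\begin{thm}\label{thm:sharp}
Consider the sample mean in the model $y_t=\theta_0+u_t$, with Markov Rademacher multipliers and any $b\ge1$.
\begin{itemize}
\item[(i)] For each integer $j\ge1$ and each $\alpha>2^{-j-1}$, there are $T$ and bounded, symmetric, $1$-dependent errors with $\Pro(p\le\alpha)\ge2^{-j}$.
\item[(ii)] For each $B\ge2$ there is $c_B>0$, depending only on $B$, with the following property.
If $1\le m\le b$, there are stationary Gaussian $m$-dependent errors with
\[
\lim_{T\to\infty}\Pro(\theta_0\notin I_{1,B})\ge\frac2{B+1}+c_B\frac mb .
\]
\end{itemize}
\end{thm}

Since $b$ may be arbitrarily large in part (i), the factor two in Proposition~\ref{prop:cover} cannot be reduced.
Part (ii) shows that the order $m/b$ in Theorem~\ref{thm:markov} is attained.

Equation \eqref{eq:weighted} also defines percentile intervals for other multiplier laws.
None of them has a comparable guarantee.

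\begin{thm}\label{thm:unique}
Let $(\xi_t)$ be stationary and ergodic with mean zero and variance one, and suppose that its marginal law is not Rademacher.
Then $q=\Pro(\xi_1=-1)<1/2$.
For each $B$ and all sufficiently large $T$, there is a regression with one fixed regressor and independent, bounded, symmetric errors for which the least squares solutions of \eqref{eq:weighted} satisfy
\[
\Pro(\theta_0\notin I_{1,B})\ge
\begin{cases}
1,&q=0,\\
\frac12(2B)^{-\nu},&q>0,
\end{cases}
\qquad\text{where }\nu=\frac{\log2}{\log(1/q)}<1 .
\]
\end{thm}

Thus no bound of the form $C/(B+1)$ is possible.
For Mammen and Gaussian multipliers $q=0$, and the worst-case coverage of this interval is zero.

\section{Asymptotic Results}\label{sec:asy}

A lower bound on coverage is useful only if the interval is reasonably short.
This section shows that the intervals are asymptotically exact in regular time series problems.
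Assumptions~\ref{ass:odd} and~\ref{ass:sym} are not imposed.
Let $\hat\theta$ be the full-sample estimator.
The set $A$ may come from the Markov scheme, from the time series buffered scheme with buffer $m=m_T$, or from the original scheme $A=\{t:Z_t>0\}$ of Nishi and Yamagata (2026).

\begin{ass}\label{ass:asy}
The vector sequence $(g_t)$ is strictly stationary with absolute regularity coefficients $\beta_g$, the sequence $a_T$ is regularly varying with index $\rho>0$, and $m=m_T\ge1$ is an integer.
\begin{itemize}
\item[(i)] $a_T^{-1}\sum_{t=1}^Tg_t\CD G$, where $G$ and $-G$ have the same law.
\item[(ii)] $m/b\to0$, $b/T\to0$ and $T\beta_g(m)/b\to0$.
\item[(iii)] $\sum_{t\in D_T}g_t=o_p(a_T)$ for all nonrandom sets $D_T$ with $|D_T|=O(Tm/b)$.
\item[(iv)] The estimators are defined with probability tending to one and, for a fixed vector $v$ such that $v'G$ has no atoms,
\[
T(\hat\theta-\theta_0)=v'\sum_{t=1}^Tg_t+o_p(a_T),\qquad
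T(\hat\theta_A-\theta_0)=2v'\sum_{t\in A}g_t+o_p(a_T).
\]
\end{itemize}
\end{ass}

\begin{thm}\label{thm:asy}
Under Assumption~\ref{ass:asy}, for fixed $B$ and $k$, both $\Pro(\theta_0<L)$ and $\Pro(\theta_0>U)$ converge to $k/(B+1)$.
If $a_T=\sqrt T$ and $v'G\sim N(0,V)$, then
\[
\sqrt T\big(\hat\theta-\theta_0,\ \hat\theta_{A_1}-\hat\theta,\ \ldots,\ \hat\theta_{A_B}-\hat\theta\big)\CD N(0,VI_{B+1}).
\]
\end{thm}

The last display is equivalent to bootstrap consistency in the usual conditional sense (B\"ucher and Kojadinovic, 2019, Lemma~2.2).
It also gives the price of using $k=1$.
The maximum of 39 independent standard normal variables has mean $2.15$.
The limiting length of $I_{1,39}$ is therefore, on average, about 10\% above that of the 95\% normal interval with known variance.

The first assertion allows stable limits, for which a wild bootstrap need not estimate the sampling distribution consistently (Chiang, Sasaki and Wang, 2023).
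For the mean of independent symmetric data, validity under infinite variance was shown by Cavaliere, Georgiev and Taylor (2013).

\subsection{Primitive conditions for regression}

\begin{prop}\label{prop:ols}
Let $y_t=x_t'\gamma_0+u_t$ and $\theta_0=c'\gamma_0$ with $c\ne0$.
Suppose that $(x_t,u_t)$ is strictly stationary and ergodic, and that $Q=\E x_tx_t'$ is finite and nonsingular.
Put $g_t=x_tu_t$ and $v=Q^{-1}c$, and let Assumption~\ref{ass:asy}(ii) hold.
Then OLS satisfies Assumption~\ref{ass:asy} in each of the following cases.
\begin{itemize}
\item[(a)] $\E g_t=0$, the long-run covariance of $g_t$ is positive definite, and for some $\delta>0$ both $\E\|g_t\|^{2+\delta}$ and $\sum_h\beta_g(h)^{\delta/(2+\delta)}$ are finite. Here $a_T=\sqrt T$.
\item[(b)] The marginal law of $g_t$ is symmetric, $\|g_t\|$ has a regularly varying tail with index in $(0,2)$, and $T\Pro(\|g_t\|>a_T)\to1$. Assumption~\ref{ass:asy}(i) holds with $v'G$ atomless. The coefficients $\beta_g$ decay geometrically, $m=\lceil\log^2T\rceil$ and $m^2/b\to0$.
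\end{itemize}
\end{prop}

Case (a) permits skewed errors.
Conditions for the stable limit required in case (b) are given by Davis and Hsing (1995).

\subsection{Bandwidth choice}

The finite-sample bounds place no upper limit on $b$, and they improve as $b$ grows.
The condition $b/T\to0$ is used only for asymptotic exactness.
Under geometric mixing, one may take $b=T^a$ for any $a\in(0,1)$ and $m=\lceil\log^2T\rceil$.
If Assumptions~\ref{ass:odd} and~\ref{ass:sym} hold, any undercoverage of $I_{1,B}$ is then $O(T^{-a}\log T)$ for the Markov scheme.
For the buffered scheme it is smaller than every power of $1/T$.

\section{Conclusion}

Under sign symmetry, re-estimation with suitable two-point multipliers gives finite-sample confidence intervals in the presence of both dependence and nuisance parameters.
The reason is that the weights $1+\xi_t$ remove half of the sample, which among normalized multipliers happens only for the Rademacher law.

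We have not determined whether Theorem~\ref{thm:markov} holds for a single unbuffered Gaussian copula sign process.
Bandwidths chosen from the residuals are not covered either, and we have not studied interval lengths by simulation.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49, 486--507.
\item Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? Preprint.
\item Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika}, 76, 633--642.
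\item B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability}, 32, 1145--1165.
\item Campi, M. C. and Weyer, E. (2005). Guaranteed non-asymptotic confidence regions in system identification. \emph{Automatica}, 41, 1751--1764.
\item Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85, 1013--1030.
\item Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2013). Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Reviews}, 32, 204--219.
\item Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. \emph{Annals of Statistics}, 33, 414--436.
\item Chiang, H. D., Sasaki, Y. and Wang, Y. (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.
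\item Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. \emph{Journal of Econometrics}, 146, 162--169.
\item Davis, R. A. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Annals of Probability}, 23, 879--917.
\item Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Annals of Statistics}, 52, 2059--2080.
\item Hartigan, J. A. (1969). Using subsample values as typical values. \emph{Journal of the American Statistical Association}, 64, 1303--1317.
\item Hounyo, U. and Lin, J. (2026). Wild bootstrap inference with multiway clustering and serially correlated time effects. \emph{Journal of Business \& Economic Statistics}.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and Its Applications}, 7, 349--382.
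\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics}, 28, 453--468.
\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society B}, 86, 586--622.
\item Meng, X.-L. (1994). Posterior predictive $p$-values. \emph{Annals of Statistics}, 22, 1142--1160.
\item Nishi, M. and Yamagata, T. (2026). Two-point dependent wild bootstrap for weakly dependent estimating equations. arXiv:2609.32369.
\item P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics}, 207, 406--431.
\item P\"otscher, B. M. and Preinerstorfer, D. (2023). How reliable are bootstrap-based heteroskedasticity robust tests? \emph{Econometric Theory}, 39, 789--847.
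\item Ramdas, A., Barber, R. F., Cand\`es, E. J. and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. \emph{Sankhy\=a A}, 85, 1156--1177.
\item R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability}, 14, 623--632.
\item Shao, X. (2010). The dependent wild bootstrap. \emph{Journal of the American Statistical Association}, 105, 218--235.
\item Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. \emph{Annals of Statistics}, 18, 1438--1452.
\end{list}}

\appendix
\section{Mathematical Proofs}

\subsection{General proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The first claim is trivial for $\alpha>1/2$.
Otherwise, use $\one\{p\le\alpha\}\le(2\alpha-p)_+/\alpha$ and \eqref{eq:valid} with $c=2\alpha$.

Let $\psi$ be a polynomial that is nonnegative, nonincreasing and convex on $[0,1]$.
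Then
\[
\psi(x)=\psi(1)-\psi'(1)(1-x)+\int_0^1\psi''(c)(c-x)_+\,dc ,
\]
and all coefficients are nonnegative.
The right side of \eqref{eq:valid} is the integral of $x\mapsto(c-x)_+$ over $[0,1]$ plus $\varepsilon$ times its value at zero.
Therefore
\begin{equation}
\E\psi(p)\le\int_0^1\psi(x)\,dx+\varepsilon\psi(0).
\label{eq:psi}
\end{equation}

Take the odd family of Assumption~\ref{ass:odd}, and put $N=\#\{j:h_{A_j}\le0\}$.
Given $W$, $N$ is binomial with parameters $B$ and $p$.
Moreover, $\theta_0<L$ if and only if $N\le k-1$.
Set
\[
\psi(x)=\sum_{i=0}^B\frac{(2k-1-i)_+}k\binom Bi x^i(1-x)^{B-i}.
\]
This is the Bernstein polynomial of a nonnegative, nonincreasing, convex sequence, so it has the same three properties.
The sequence is at least one for $i\le k-1$, which gives $\Pro(\theta_0<L)\le\E\psi(p)$.
Each binomial weight integrates to $1/(B+1)$, so $\int_0^1\psi\le(2k-1)/(B+1)$.
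Since $\psi(0)=2-1/k$, the bound follows from \eqref{eq:psi}.
For $U$, apply the same argument to $(-h_A)$.
\end{proof}

Both validity theorems rest on the following lemma.

\begin{lem}\label{lem:main}
Let $n\ge2$.
Suppose that random vectors $\eta^1,\ldots,\eta^n\in\{-1,0,1\}^T$ and random sets $A_{ij}$, $i<j$, can be defined jointly so that each $A_{ij}$ has the law of $A$ and
\[
\eta^i_t\eta^j_t=-1\quad\text{for all }t\in A_{ij}.
\]
Then the law of $A$ is $\varepsilon$-valid with $\varepsilon=1/n+\bar\Delta$, where $\bar\Delta=\max_i\E\Delta(\eta^i)$.
\end{lem}

\begin{proof}
\textbf{Step 1: Copies of the data.}
Fix $e\in\{-1,0,1\}^T$ with support $D$.
Take a maximal coupling $(V,V')$ of the laws of $(e_t\cdot W_t)_{t\in D}$ and $(W_t)_{t\in D}$.
Both $(e_t\cdot V_t)_{t\in D}$ and $V'$ have the law of $(W_t)_{t\in D}$.
Complete each to a full copy of $W$, using a regular conditional law for the remaining coordinates.
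This gives copies $W^0$ and $W'$ of $W$ with
\[
\Pro(W'_t=e_t\cdot W^0_t\text{ for all }t\in D)=1-\Delta(e).
\]
Let $K_e$ be the conditional law of $W'$ given $W^0$.

Let $\mathcal G$ be generated by all the $\eta^i$ and $A_{ij}$, and let $W^0$ now be a copy of $W$ independent of $\mathcal G$.
Given $\mathcal G$ and $W^0$, draw $W^i$ from $K_{\eta^i}(W^0,\cdot)$ for $i=1,\ldots,n$.
The conditional law of $W^i$ given $\mathcal G$ is the law of $W$.
Thus each $W^i$ is independent of $\mathcal G$.
The event
\[
C_i=\{W^i_t=\eta^i_t\cdot W^0_t\text{ whenever }\eta^i_t\ne0\}
\]
has probability at least $1-\bar\Delta$.

\textbf{Step 2: Pairwise comparisons.}
Fix an odd family and $c\in[0,1]$.
Put
\[
F=\{w:p(w)<c\},\qquad \tau=\Pro(W\in F),\qquad S=\E[p(W)\one\{W\in F\}].
\]
Let $J_i$ be the indicator of $C_i\cap\{W^i\in F\}$.
On $C_i\cap C_j$ we have $W^i_t=-W^j_t$ for all $t\in A_{ij}$.
Hence $h_{A_{ij}}(W^i)=-h_{A_{ij}}(W^j)$, and at least one of these two numbers is nonpositive.
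It follows that
\[
J_iJ_j\le\one\{W^i\in F,\ h_{A_{ij}}(W^i)\le0\}+\one\{W^j\in F,\ h_{A_{ij}}(W^j)\le0\}.
\]
By Step 1, each term on the right has expectation $S$.
Thus $\E J_iJ_j\le2S$.

\textbf{Step 3: Counting.}
Let $M=\sum_iJ_i$ and $\mu=\E M/n$, so that $\mu\ge\tau-\bar\Delta$.
Then
\[
2n^2S\ge\E M(M-1)\ge n^2\mu(\mu-1/n).
\]
Since also $S\ge0$, we obtain $2S\ge(\mu-1/n)_+^2\ge(\tau-\varepsilon)_+^2$.
Consequently,
\[
\E(c-p)_+=c\tau-S\le c\varepsilon+c(\tau-\varepsilon)_+-\tfrac12(\tau-\varepsilon)_+^2\le c\varepsilon+\tfrac12c^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Apply Lemma~\ref{lem:main} to independent copies $\eta^1,\ldots,\eta^n$ of $\eta$, with $A_{ij}=\{t:\eta^i_t\eta^j_t=-1\}$.
Then let $n\to\infty$.
\end{proof}

Call $e\in\{-1,0,1\}^T$ \emph{$m$-separated} if $e_se_t=-1$ implies $|s-t|>m$.

\begin{lem}\label{lem:beta}
Suppose that Assumption~\ref{ass:sym} holds.
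If $e$ is $m$-separated and its nonzero entries change sign $N$ times, then $\Delta(e)\le2N\beta(m)$.
\end{lem}

\begin{proof}
Let $V=(W_t)_{t:e_t\ne0}$.
For the $l$th sign change, let $R_l$ reverse all coordinates of $V$ that come after it.
The coordinates before and after the change are more than $m$ apart.
The law of $V$ is therefore within $\beta(m)$ of the product of the laws of these two parts.
That product is invariant under $R_l$ by Assumption~\ref{ass:sym}, so $\TV\{\mathcal L(R_lV),\mathcal L(V)\}\le2\beta(m)$.
Applying a common map does not increase total variation, and hence
\[
\TV\{\mathcal L(R_1\cdots R_lV),\ \mathcal L(R_1\cdots R_{l-1}V)\}\le2\beta(m).
\]
Sum over $l$.
The vector $(e_t\cdot W_t)_{t:e_t\ne0}$ equals $R_1\cdots R_NV$ or $R_1\cdots R_N(-V)$, and $-V$ has the law of $V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:buffer}]
In (i), no edge joins $\{t:\eta_t=1\}$ to $\{t:\eta_t=-1\}$.
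The two corresponding subvectors of $W$ are independent and each is symmetric, so $\Delta(\eta)=0$.
In (ii), $\eta$ is $m$-separated and has no more sign changes than $(\sgn Z_t)$.
By \eqref{eq:switch} and Lemma~\ref{lem:beta}, $\E\Delta(\eta)\le T\beta(m)/b$.
Theorem~\ref{thm:product} gives both claims.
\end{proof}

\subsection{Proof of the result for Markov multipliers}

\begin{lem}\label{lem:embed}
Let $A$ be the Markov Rademacher set, let $m\ge1$, and let $n$ be even with $2\le n\le b/m$.
There are $\eta^i$ and $A_{ij}$ as in Lemma~\ref{lem:main} such that each $\eta^i$ is $m$-separated and has at most $T/(2b)$ sign changes in expectation.
\end{lem}

\begin{proof}
Put
\[
r=\frac{2\lambda}{2n-1},\qquad a=(n-1)r,\qquad a'=nr,\qquad\kappa=\frac\lambda{a'}=1-\frac1{2n}.
\]
Then $a<\lambda<a'<1$ and $a+a'=2\lambda$.

\textbf{Step 1: Balanced signs.}
Let $\sigma_1=(\sigma^1_1,\ldots,\sigma^n_1)$ be uniform on the sign vectors with sum zero.
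To pass from $\sigma_t$ to $\sigma_{t+1}$, exchange at most one of the $n^2/4$ pairs of opposite signs, choosing each pair with probability $r$.
This is possible because $rn^2/4\le\lambda n/2<1$.

Set $\eta^i_t=\sigma^i_t$ if $\sigma^i$ is constant on $\{t,\ldots,\min(t+m,T)\}$, and set $\eta^i_t=0$ otherwise.
Then $\eta^i$ is $m$-separated.
At each step $\sigma^i$ changes with probability $nr/2\le\lambda\le1/(2b)$, which gives the bound on sign changes.

Fix $i<j$.
Let $d_t=\one\{\sigma^i_t\ne\sigma^j_t\}$, and let $f_t$ indicate that $\sigma^i$ or $\sigma^j$ changes between $t-1$ and $t$, with $f_1=0$.
Counting the pairs that involve $i$ or $j$ shows that $(d_t,f_t)$ is a Markov chain with $\Pro(d_1=1)=n/\{2(n-1)\}$ and the following transitions.
\begin{itemize}
\item If $d_t=0$, the next state is $(1,1)$ with probability $a'$, and $(0,0)$ otherwise.
\item If $d_t=1$, then $f_{t+1}=1$ with probability $a$, and in that case $d_{t+1}=1$ with probability $1/(n-1)$. Otherwise the next state is $(1,0)$.
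\end{itemize}
It suffices to couple this chain with $A$ so that
\begin{equation}
t\in A\quad\Longrightarrow\quad d_t=1\ \text{ and }\ f_s=0\text{ for }t<s\le\min(t+m,T).
\label{eq:contain}
\end{equation}
Indeed, the right side implies $\eta^i_t\eta^j_t=-1$.
Given $(\sigma_t)$, we can then draw each $A_{ij}$ from the conditional law of $A$ given the path $(d_t,f_t)_{t\le T}$ of that pair.

\textbf{Step 2: The coupling.}
Call $t$ \emph{busy} if $A$ meets $\{t-m+1,\ldots,t\}$.
Let $\mathcal H_t$ be generated by $(d_s,f_s)_{s\le t}$, and put $y_t=\Pro(t\text{ is busy}\mid\mathcal H_t)$.

Draw $\xi_1$ and set $f_1=0$.
Set $d_1=1$ if $1\in A$, and otherwise set $d_1=1$ with probability $1/(n-1)$.
This gives the required initial law.
Given the construction up to time $t$, draw $\xi_{t+1}$ from $\xi_t$ by its own transition rule, and continue as follows.
\begin{itemize}
\item[(a)] Suppose $d_t=0$. If $t+1\in A$, move to $(1,1)$. If not, move to $(1,1)$ with probability $(a'-\lambda)/(1-\lambda)$, and to $(0,0)$ otherwise.
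\item[(b)] Suppose $d_t=1$. If $t$ is not busy and $t+1\notin A$, set $f_{t+1}=1$ with probability $a/\{(1-\lambda)(1-y_t)\}$. When $f_{t+1}=1$, set $d_{t+1}=1$ with probability $1/(n-1)$. In all other cases move to $(1,0)$.
\end{itemize}
Step 3 verifies that the ratio in (b) is a probability.

By induction, if $t$ is busy then $d_t=1$ and $f_{t+1}=0$.
This proves \eqref{eq:contain}.
In case (a) we have $t\notin A$, so the move to $(1,1)$ has probability $\lambda+(a'-\lambda)=a'$ given $\mathcal H_t$.
In case (b), the event that $t$ is not busy and $t+1\notin A$ has conditional probability $(1-y_t)(1-\lambda)$, so $\Pro(f_{t+1}=1\mid\mathcal H_t)=a$.
Hence $(d_t,f_t)$ has the law described in Step 1.

\textbf{Step 3: The coupling is well defined.}
For $0\le l\le m-1$, let $z_t(l)$ be the conditional probability, given $\mathcal H_t$, that the last element of $A\cap\{1,\ldots,t\}$ is $t-l$.
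Then $y_t=\sum_lz_t(l)$.
We claim that
\begin{equation}
z_t(0)\le\kappa,\qquad z_t(l)\le\frac\lambda{1-\lambda}=\frac1{2b}\quad(1\le l\le m-1).
\label{eq:inv}
\end{equation}
Since $n\le b/m$, these bounds give
\[
1-y_t\ge\frac1{2n}-\frac{m-1}{2b}\ge\frac1{2b}.
\]
Thus $(1-\lambda)(1-y_t)\ge\lambda>a$, and the step from $t$ to $t+1$ is well defined.

At $t=1$, we have $z_1(0)\le(n-1)/n\le\kappa$, and the other terms vanish.
Suppose that \eqref{eq:inv} holds at $t$.
If $d_{t+1}=0$, then $t+1$ is not busy and all $z_{t+1}(l)$ vanish.
If $f_{t+1}=1$, then $t$ is not busy, so $z_{t+1}(l)=0$ for $l\ge1$.
In that case $z_{t+1}(0)$ equals $\lambda/a'=\kappa$ under (a) and zero under (b).

It remains to treat $d_t=1$ and $f_{t+1}=0$, an outcome of conditional probability $1-a$.
Each event defining $z_{t+1}(l)$ forces this outcome.
Bayes' rule and $\lambda=\kappa(2\lambda-a)$ therefore give
\[
z_{t+1}(0)=\frac{\lambda+(1-2\lambda)z_t(0)}{1-a}\le\frac{\lambda+(1-2\lambda)\kappa}{1-a}=\kappa .
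\]
For the remaining indices, using $a<\lambda$,
\[
z_{t+1}(1)=\frac{\lambda z_t(0)}{1-a}\le\frac\lambda{1-\lambda},\qquad
z_{t+1}(l)=\frac{(1-\lambda)z_t(l-1)}{1-a}\le z_t(l-1)\quad(l\ge2).
\]
This proves \eqref{eq:inv} at $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Fix $m\ge1$.
If $b<2m$, then $2m/b>1$ and \eqref{eq:valid} is trivial.
Otherwise let $n$ be the largest even integer not exceeding $b/m$, so that $1/n\le2m/b$.
Lemmas~\ref{lem:embed} and~\ref{lem:beta} give $\bar\Delta\le T\beta(m)/b$, and Lemma~\ref{lem:main} applies.

For $m=0$, let $\eta$ and $\eta'$ be independent stationary symmetric sign chains with lag-one correlation $\sqrt\varrho$.
Then $-\eta\eta'$ has the law of $\xi$, and $\eta$ changes sign with probability at most $\lambda$ at each step.
Theorem~\ref{thm:product} and Lemma~\ref{lem:beta} give $\varepsilon=T\beta(0)/b$.
\end{proof}

\subsection{Proofs of the sharpness results}

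\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Part (i).}
Let $T=(j+1)M$ with $M\ge2$.
For $t\le M$, put $u_t=e_t-e_{t-1}$, where $e_0=e_M=0$ and $e_1,\ldots,e_{M-1}$ are independent and uniform on $[-1/(4M),1/(4M)]$.
At the $j$ dates $2M,\ldots,(j+1)M$, let the $u_t$ be independent random signs.
Set $u_t=0$ elsewhere.
These errors are bounded, symmetric and $1$-dependent.

Write $V_A=\sum_{t\in A,\,t\le M}u_t$, so that $|V_A|<1$.
With probability $2^{-j}$, all $j$ signs are positive.
On this event, $h_A\le0$ if and only if $A$ misses the $j$ dates and $V_A\le0$.

We have $V_A+V_{A^c}=0$, and $A^c$ has the law of $A$.
Almost surely, $V_A=0$ only if $\xi$ is constant on $\{1,\ldots,M\}$.
Hence $\Pro^*(V_A\le0)=\{1+(1-\lambda)^{M-1}\}/2$.
By the Markov property, on the same event,
\[
p\le\frac{1+(1-\lambda)^{M-1}}2\Big(\frac{1+\varrho^M}2\Big)^j .
\]
This is below $\alpha$ for large $M$.

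\textbf{Part (ii).}
Let $u_t$ be the sum of $m+1$ consecutive terms of a standard Gaussian white noise.
Its autocovariance is $\gamma(h)=(m+1-|h|)_+$.
Put $R_0=T^{-1/2}\sum_tu_t$ and $R_j=T^{-1/2}\sum_t\xi^j_tu_t$ for the $B$ multiplier draws.

Given the multipliers, $(R_0,\ldots,R_B)$ is centered Gaussian.
By the ergodic theorem, its covariance matrix converges to $(m+1)^2\operatorname{diag}(1,s^2,\ldots,s^2)$, where
\[
1-s^2=\frac{\sum_h\gamma(h)(1-\varrho^{|h|})}{(m+1)^2}\ge\frac{\sum_h|h|\gamma(h)}{2b(m+1)^2}=\frac{m(m+2)}{6b(m+1)}\ge\frac m{6b}.
\]
Here we used $1-\varrho^{|h|}\ge1-e^{-|h|/b}\ge|h|/(2b)$ for $|h|\le b$.

Now $\theta_0<L$ if and only if $R_0+R_j>0$ for all $j$.
The limiting probability is $P_B(\omega)$, the orthant probability of $B$ normal variables with common correlation $\omega=1/(1+s^2)$.
We have $P_B(1/2)=1/(B+1)$ and $\omega-1/2\ge(1-s^2)/4$.
By Plackett's identity, $P_B$ has a positive continuous derivative on $[1/2,1)$ when $B\ge2$.
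Thus $P_B(\omega)-P_B(1/2)$ is at least a positive multiple of $\omega-1/2$.
The event $\theta_0>U$ is disjoint from $\theta_0<L$ and has the same probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The Cauchy--Schwarz inequality gives
\[
1=\{\E(1+\xi_1)\}^2\le\E(1+\xi_1)^2\,\Pro(\xi_1\ne-1)=2(1-q).
\]
Equality requires $1+\xi_1$ to be constant where it is nonzero, which forces the Rademacher law.
Hence $q<1/2$.

Let $j\ge1$ be the least integer with $q^j<1/(2B)$.
By ergodicity, for any event $F$ the averages over $t$ of $\Pro(F,\ \xi_t=-1)$ converge to $q\Pro(F)$.
Choosing dates one at a time, we obtain a set $J$ of $j$ dates with
\[
\Pro(\xi_t=-1\text{ for all }t\in J)<\frac1{2B}.
\]
Let $T\ge\max J$, and set $x_t=0$ for $t\notin J$.
By Fubini's theorem, we can choose $(x_t)_{t\in J}$ so that, almost surely, $\sum_{t\in J}(1+\xi_t)x_t^2=0$ only when $\xi_t=-1$ throughout $J$.
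Let $y_t=\theta_0x_t+s_tx_t$, with independent random signs $s_t$.
Whenever it is defined, the solution of \eqref{eq:weighted} is
\[
\theta_0+\frac{\sum_{t\in J}(1+\xi_t)x_t^2s_t}{\sum_{t\in J}(1+\xi_t)x_t^2}.
\]

With probability $2^{1-j}$, the signs on $J$ share a common value $s$.
Independently, all $B$ solutions are defined with probability at least $1/2$.
When both events occur, $I_{1,B}=\{\theta_0+s\}$.
If $q=0$, then $j=1$ and both events are certain.
If $q>0$, minimality of $j$ gives $2^{1-j}=(q^{j-1})^\nu\ge(2B)^{-\nu}$.
\end{proof}

\subsection{Proofs of the asymptotic results}

In each of the three schemes, $\one\{t\in A\}=(1+\zeta_t)/2$ outside a set of dates of expected size $O(Tm/b)$.
Here $\zeta$ is a stationary mean-zero sign process whose absolute autocovariances sum to $O(b)$.
For the buffered scheme take $\zeta_t=-\sgn Z_t\,\sgn Z_t'$, and for the others take $\zeta=\xi$.
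The indicator of $A$ changes value $O_p(T/b)$ times.

For $s\in\{0,1\}^B$, define the cell $C_s=\{t\le T:\one\{t\in A_j\}=s_j\text{ for all }j\}$.

\begin{lem}\label{lem:cells}
Under Assumption~\ref{ass:asy}(i)--(iii), the $2^B$ sums $a_T^{-1}\sum_{t\in C_s}g_t$ converge jointly to independent copies of $2^{-B\rho}G$.
\end{lem}

\begin{proof}
A product of one or more independent copies of $\zeta$ has mean zero, and its sample mean has variance $O(b/T)$.
Expanding the indicator of $C_s$ shows that $|C_s|/T\to2^{-B}$ in probability.
The cells divide $\{1,\ldots,T\}$ into $N=O_p(T/b)$ intervals, and they are independent of the data.
It therefore suffices to treat nonrandom cells with $|C_s|/T\to2^{-B}$ and $N=O(T/b)$.

Delete the last $m$ dates of each interval, or the whole interval if it is shorter.
By (iii), this changes each cell sum by $o_p(a_T)$.
The remaining pieces are more than $m$ apart.
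Their joint law is thus within $N\beta_g(m)=o(1)$, in total variation, of the product of their laws.

For each $s$, take a separate independent copy of $(g_t)$.
Mark on it consecutive pieces with the same lengths as the pieces of $C_s$, separated by gaps of $m$ dates.
By stationarity, the joint law of all marked pieces is within $N\beta_g(m)$ of the same product law.
By (iii), adding the gaps changes each sum by $o_p(a_T)$.
The result for cell $s$ is a sum over an interval of length $n_s=|C_s|+O(Nm)$.
Since $n_s/T\to2^{-B}$, regular variation gives $a_{n_s}/a_T\to2^{-B\rho}$.
The claim follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asy}]
Let $Y_s$, $s\in\{0,1\}^B$, be independent copies of $2^{-B\rho}v'G$.
Put $R_0=\sum_sY_s$ and $R_j=\sum_s(-1)^{s_j}Y_s$.
By Lemma~\ref{lem:cells} and Assumption~\ref{ass:asy}(iv), jointly in $j$,
\[
\frac T{a_T}(\hat\theta-\theta_0)\CD R_0,\qquad\frac T{a_T}(\hat\theta_{A_j}-\theta_0)\CD R_0-R_j .
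\]

We show that $(R_0,\ldots,R_B)$ is exchangeable.
Permuting the coordinates of $s$ permutes $R_1,\ldots,R_B$.
Next, define a bijection $s\mapsto\tilde s$ by $\tilde s_1=s_1$ and $\tilde s_j=s_j+s_1\pmod2$ for $j\ge2$.
The array $\tilde Y_{\tilde s}=(-1)^{s_1}Y_s$ has the same law as $(Y_s)$, because the $Y_s$ are independent, identically distributed and symmetric.
Passing to this array exchanges $R_0$ and $R_1$ and fixes the other $R_j$.

There are no ties, since each difference $R_i-R_j$ is a nontrivial linear combination of independent atomless variables.
Hence $\#\{j\ge1:R_0-R_j\le0\}$ is uniform on $\{0,\ldots,B\}$.
This gives $\Pro(\theta_0<L)\to k/(B+1)$, and the upper tail is treated in the same way.
In the Gaussian case $\rho=1/2$, and $R_0,\ldots,R_B$ are uncorrelated with variance $V$.
This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ols}]
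In case (a), Assumption~\ref{ass:asy}(i) is the central limit theorem of Ibragimov (1962), and $v'G$ is a nondegenerate normal variable.
Davydov's inequality shows that the autocovariances of $g_t$ are absolutely summable.
Hence $\E\|\sum_{t\in D_T}g_t\|^2=O(|D_T|)=o(T)$, which is (iii).

In case (b), $a_T$ is regularly varying with positive index.
Put $\bar g_t=g_t\one\{\|g_t\|\le a_T\}$.
The probability that $\bar g_t\ne g_t$ for some $t\in D_T$ is $O(m/b)$.
Symmetry gives $\E\bar g_t=0$, and Karamata's theorem gives $\E\|\bar g_t\|^2=O(a_T^2/T)$.
Covariances at lags exceeding $m$ are $O\{a_T^2\beta_g(m)\}$.
Therefore
\[
a_T^{-2}\E\Big\|\sum_{t\in D_T}\bar g_t\Big\|^2=O\Big(\frac{m^2}b+T^2\beta_g(m)\Big)=o(1),
\]
which is again (iii).

It remains to verify (iv).
For any bounded function $\phi$, the average $T^{-1}\sum_t\zeta_t\phi(x_t)$ has second moment $O(b/T)$.
The exceptional dates contribute $O_p(m/b)$ to $T^{-1}\sum_{t\in A}\phi(x_t)$.
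Truncating the entries of $x_tx_t'$ and using the ergodic theorem, we obtain $T^{-1}\sum_{t\in A}x_tx_t'\to Q/2$ in probability.
Lemma~\ref{lem:cells} gives $\sum_{t\in A}g_t=O_p(a_T)$.
Thus
\[
T(\hat\theta_A-\theta_0)=c'\Big(\frac1T\sum_{t\in A}x_tx_t'\Big)^{-1}\sum_{t\in A}g_t=2v'\sum_{t\in A}g_t+o_p(a_T).
\]
The full-sample expansion follows in the same way.
\end{proof}

\end{document}
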